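\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corol}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{quest}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}
\newcommand{\F}{\mathbb F}
\newcommand{\Pol}{\mathcal P}
\newcommand{\bP}{\mathbf P}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\claim}[1]{\vskip 0.25cm\noindent\textbf{Claim #1:}}

\begin{document}
\title[The non-archimedean Whitney problem]{Kantorovich ultra-norms of higher order and the non-archimedean Whitney extension problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We introduce \emph{Kantorovich ultra-norms of higher order} and solve Whitney's extension problem over every complete non-archimedean field $\F$ (e.g., $\mathbb Q_p$ or $\mathbb C_p$). On an arbitrary set $E\subseteq\F^n$, the trace norm of $C^{m,\omega}$ is \emph{equal} to the supremum of the trace norms on subsets of bounded size. In characteristic zero we find the least such size. There are always linear extension operators of norm arbitrarily close to one, and norm one is available for all $E$ exactly when $\F$ is spherically complete. For the class $C^m$ we give a criterion for the solvability of arbitrary linear conditions on Taylor polynomials, differential equations included.
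\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The Kantorovich norm is predual to the Lipschitz norm, so theorems on optimal transportation can be read as theorems on extension of Lipschitz functions. Megrelishvili and Shlossberg \cite{MS} developed a non-archimedean (NA, for short) counterpart. The goods are elements of an NA valued field $\F$, and a plan costs as much as its most expensive move. They proved that the resulting \emph{Kantorovich ultra-norm} of a vector is attained by a plan which stays in its support, and they asked for applications \cite[Section 9]{MS}.

In this paper we pass from Lipschitz functions to functions of any finite smoothness. The dual question is then Whitney's extension problem \cite{Wh}: given only the values of a function on an arbitrary set, decide whether it has a smooth extension, find the least norm of an extension, and extend linearly. Over $\mathbb R$, after work of Glaeser \cite{Gl}, Brudnyi and Shvartsman \cite{BS}, and Bierstone, Milman and Paw\l ucki \cite{BMP}, it was solved by Fefferman \cite{F1,F2,F3}. Over NA fields there are extension theorems for Lipschitz maps (see \cite{CM}) and for $C^1$ functions of one variable \cite{Sch}. We know of no earlier description of the traces of differentiable functions on arbitrary subsets of $\F^n$, $n\ge2$.

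In Section \ref{s:tr} we formulate a transportation problem for Taylor coefficients of order at most $m$. The case $m=0$ is the problem of \cite{MS}. In Section \ref{s:fin} we prove that every such problem splits, at no extra cost, into problems with at most
\begin{equation}\label{N}
N=N(m,n):=\prod_{\beta\in\mathbb Z_{\ge0}^{n-1},\ |\beta|\le m}(m-|\beta|+2)
\end{equation}
points each (Decomposition Theorem \ref{t:dec}).

Section \ref{s:lin} contains the solution for $C^{m,\omega}$ (Theorem \ref{t:main}). For every complete non-trivially valued $\F$, every $E\subseteq\F^n$ and every $f:E\to\F$,
$$
\inf\{\|F\|_{C^{m,\omega}(\F^n)}:F|_E=f\}=\sup\{\|f\|_S: S\subseteq E,\ |S|\le N\}.
$$
Here $\|f\|_S$ is the trace norm on $S$, which is computed by Gaussian elimination. Moreover, for each $c>1$ there is a linear extension operator of norm at most $c$. We assume neither separability nor spherical completeness, so the Hahn--Banach theorem is not available. Note the contrast with the archimedean case, where the two sides agree only up to a factor. Fefferman and Klartag \cite{FK} showed, for a natural norm on $C^2(\mathbb R^2)$, that no number of points brings this factor close to one.

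In Section \ref{s:Cm} we solve the problem for $C^m$ by iterated Glaeser refinement (Theorem \ref{t:Cm}). Fefferman's real theorem \cite{F2} requires the admissible Taylor polynomials at each point to form a coset of an ideal. In the NA case any affine subspace is allowed. Hence the criterion also decides whether a linear system of partial differential equations, with arbitrary coefficients, has a $C^m$ solution. Over $\mathbb R$ this statement is false (Example \ref{e:grad}).

The Appendix shows that $N$ cannot be lowered if the characteristic of $\F$ is zero or exceeds $m$. For the remaining characteristics we prove only that $N$ points suffice. The expression \eqref{N} is not ours: it is the value conjectured by Shvartsman for the real spaces (see \cite{Sh}), which we do not treat here. Real preduals analogous to our ultra-normed spaces were studied by A. Brudnyi \cite{Br}. Other borrowed arguments are credited where they occur.

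\section{Transportation of Taylor coefficients}\label{s:tr}

\subsection{Preliminaries}
Fix an NA valued field $\F$ and integers $m\ge0$, $n\ge1$. We give $\F^n$ the max-norm and write $B(x,r)$ for closed balls. Let $\Pol$ be the space of polynomials of degree at most $m$ in $X=(X_1,\dots,X_n)$, and let $D:=\dim\Pol$.

For a polynomial $R=\sum c_\alpha(X-x)^\alpha$ of any degree, the \emph{Gauss norm}
$$|R|_{x,r}:=\max_\alpha|c_\alpha|r^{|\alpha|}$$
is multiplicative, and it does not change when $x$ is replaced by another point of $B(x,r)$. Let $J_xR\in\Pol$ be the Taylor polynomial of $R$ at $x$. Estimating $R-J_xR$ and $R-J_yR$ gives
\begin{equation}\label{tail}
|J_xR-J_yR|_{x,\rho}\le(\rho/r)^{m+1}|R|_{x,r}\qquad(|x-y|\le\rho\le r).
\end{equation}

A \emph{weight} is a non-decreasing function $\omega:(0,1]\to(0,1]$ with $\omega(1)=1$ and $\omega(r)/r$ non-increasing. It is a \emph{modulus} if $\omega(r)\to0$ as $r\to0$. For $P\in\Pol$ put
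$$\|P\|_{x,r}:=\frac{|P|_{x,r}}{r^m\omega(r)}\qquad(0<r\le1).$$
This quantity is non-increasing in $r$.

\begin{defi}
A \emph{jet} on $E\subseteq\F^n$ is a family $\bP=(P_x)_{x\in E}$ in $\Pol$. Its norm $\|\bP\|$ is the supremum of the numbers $\|P_x\|_{x,1}$ and $\|P_x-P_y\|_{x,|x-y|}$, where $x,y\in E$ and $0<|x-y|<1$. The jet \emph{interpolates} $f$ at $x$ if $P_x(x)=f(x)$. The \emph{trace norm} $\|f\|_E$ of $f:E\to\F$ is the infimum of the norms of the jets on $\F^n$ which interpolate $f$ on $E$.
\end{defi}

Thus $\|P_x-P_y\|_{x,r}\le\|\bP\|$ whenever $|x-y|\le r\le1$.

Suppose that the valuation is non-trivial and $\omega$ is a modulus. Then $C^{m,\omega}(\F^n)$ is the space of functions $F(x)=P_x(x)$, where $\bP$ is a jet on $\F^n$ of finite norm. Since $F(y)=P_x(y)+o(|y-x|^m)$, the function determines its jet, and we put $\|F\|:=\|\bP\|$. So $\|f\|_E$ is the infimum of the norms of the $C^{m,\omega}$ extensions of $f$.

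Call an ultra-seminorm on a finite-dimensional space \emph{elementary} if it is the maximum of finitely many functions $|\varphi|/w$, with $\varphi$ a linear form and $w>0$. The norm of jets on a finite set is elementary.

\begin{lemma}\label{l:orth}
Let $V$ carry an elementary ultra-seminorm and let $V_0$ be a subspace. There is a basis $(e_i)$ of $V$, a part of which spans $V_0$, such that $\|\sum c_ie_i\|=\max|c_i|\|e_i\|$. This identity persists over every valued extension of $\F$.
\end{lemma}
\begin{proof}
Choose $e_1\ne0$, in $V_0$ if $V_0\ne0$. If $\|e_1\|>0$, let $\varphi$ be one of the defining forms at which $\|e_1\|$ is attained. Otherwise take any form with $\varphi(e_1)\ne0$. For $v\in\ker\varphi$ we have $\|ce_1+v\|\ge|c|\|e_1\|$, hence $\|ce_1+v\|=\max\{|c|\|e_1\|,\|v\|\}$, over any extension. Continue with $\ker\varphi$ and $V_0\cap\ker\varphi$.
\end{proof}

Consequently, the quotient seminorm on $V/V_0$ is elementary, is attained by a linear section, and is unaffected by extension of $\F$. Also, every bounded functional on $V_0$ extends to $V$ with the same norm.

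\begin{lemma}\label{l:ret}
Every jet on a non-empty compact set $S$ extends to $\F^n$, linearly and with the same norm.
\end{lemma}
\begin{proof}
Well-order $S$ and let $p(x)$ be the first point of $S$ nearest to $x$. If $|x-y|<\operatorname{dist}(x,S)$, then $p(x)=p(y)$. Otherwise $x,y,p(x),p(y)$ all lie in $B(x,|x-y|)$. So we may take $P_{p(x)}$ at $x$ when $\operatorname{dist}(x,S)\le1$, and $0$ elsewhere.
\end{proof}

In particular, for finite $E$ the trace norm can be computed from jets on $E$, and the infimum is attained.

\subsection{Formulation of the problem}
A \emph{move} is one of the following functionals on jets, where $|\alpha|\le m$:
\begin{enumerate}
\item the coefficient of $(X-x)^\alpha$ in $P_x-P_y$, for $0<|x-y|<1$, with \emph{price} $|x-y|^{m-|\alpha|}\omega(|x-y|)$;
\item the coefficient of $(X-x)^\alpha$ in $P_x$, with price $1$.
\end{enumerate}
Let $L_\F(\F^n)$ be the free vector space on the set $\F^n$. A vector $u=\sum u(x)x$ acts on functions by $u(f)=\sum u(x)f(x)$, and on jets by $u(\bP)=\sum u(x)P_x(x)$.

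\begin{defi}
The \emph{Kantorovich ultra-norm of order $m$} is
$$\|u\|:=\inf\Big\{\max_i|c_i|\operatorname{price}(\varphi_i):\ u=\sum_{i=1}^kc_i\varphi_i,\ c_i\in\F,\ \varphi_i\text{ moves}\Big\}.$$
\end{defi}

For $m=0$ the moves are $x-y$ and $x-\mathbf 0$, where $\mathbf 0$ is the zero vector of $L_\F(\F^n)$. We get the ultra-norm of \cite{MS} for the ultra-metric $\omega(\min\{1,|x-y|\})$, with $\mathbf 0$ at distance $1$ from every point. The support and min-attaining properties of \cite{MS} carry over to all orders.

\begin{prop}\label{p:dual}
If $u$ is supported in a finite set $S$, then $\|u\|$ is the norm of the functional $u$ on $(\F^S,\|\cdot\|_S)$. The infimum defining $\|u\|$ is attained by moves which involve only points of $S$.
\end{prop}
\begin{proof}
Clearly $|u(\bP)|\le\|u\|\|\bP\|$ for jets on $\F^n$, so the norm of the functional is at most $\|u\|$. Conversely, the moves within $S$ embed the jets on $S$ isometrically in a coordinate space with a weighted max-norm. Extend $u$ to that space with the same norm. The coefficients of the extension form a plan whose cost is this norm.
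\end{proof}

When $m=0$, each move is itself a vector of $L_\F(\F^n)$ with at most two points. When $m\ge1$, moves involve derivatives, and these must cancel in the sum.

\begin{quest}\label{q}
Is every $u$ a sum of vectors with boundedly many points each, none of them more expensive than $u$?
\end{quest}

\section{The exact finiteness property}\label{s:fin}

Put $\lambda_\beta:=m-|\beta|+1$, so that $N=\prod_\beta(\lambda_\beta+1)$. For example, $N(0,n)=2$, $N(m,1)=m+2$ and $N(m,2)=(m+2)!$. The next theorem answers Question \ref{q}.

\begin{thm}[Decomposition Theorem]\label{t:dec}
Let $\F$ be an NA valued field and $\omega$ a weight.
\begin{enumerate}
\item For every finite $E\subseteq\F^n$ and $f:E\to\F$,
$$\|f\|_E=\max\{\|f\|_S:S\subseteq E,\ |S|\le N\}.$$
\item Every $u\in L_\F(\F^n)$ is a finite sum of vectors $u_j$, each supported on at most $N$ points of the support of $u$, with $\max_j\|u_j\|=\|u\|$.
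\end{enumerate}
\end{thm}

\begin{proof}
Assertion (1) says that $\F^E$ embeds isometrically in $\bigoplus_{|S|\le N}\F^S$ with the max-norm. Extending $u$ to this sum with the same norm and using Proposition \ref{p:dual}, we obtain (2).

Suppose that (1) fails, and take a counterexample with $|E|$ minimal. Then $|E|>N$ and
\begin{equation}\label{crit}
\max_{x\in E}\|f\|_{E\setminus\{x\}}<\|f\|_E.
\end{equation}
We derive $|E|\le N$ from \eqref{crit}. To do so we construct a function $\Phi$ on balls, with $1\le\Phi\le N$, which is superadditive when a ball splits.

We begin with some normalizations. The classes of the relation $|x-y|<1$ do not interact, so \eqref{crit} forces $\operatorname{diam}E<1$. By the \emph{slope} of a positive function $g(r)$ we mean $d\log g/d\log r$. The norms in \eqref{crit} depend continuously on finitely many values of $\omega$. Replacing $\omega$ by $\omega^{1-\delta}r^\delta$ with small $\delta>0$, and interpolating between these values, we may assume that its slope takes finitely many values, piecewise, all in $(0,1]$.

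By Lemma \ref{l:orth} we may enlarge $\F$. Adjoining variables with Gauss norms and completing, we make it complete, with value group $\mathbb R_{>0}$ and infinite residue field $\Bbbk$. Now replace $X_1$ by $t=X_1+\sum_{j>1}a_jX_j$, with $|a_j|\le1$ and generic residues. This preserves the Gauss norms. Writing $X=(t,Y)$ and $x=(t_x,Y_x)$, we obtain
$$|t_x-t_y|=|x-y|\qquad(x,y\in E).$$

Scale $f$ so that $\|f\|_E=1$, and choose $u$ supported in $E$ with $\|u\|=1$ and $u(f)=1$. Fix $\theta\in(0,1)$ and, for each $x\in E$, a jet $\mathbf F^x$ on $E$ of norm at most $\theta$ which interpolates $f$ off $x$. Put $\mathbf H^{xy}:=\mathbf F^y-\mathbf F^x$ for $x\ne y$.

Let $\mathcal R:=\bigoplus_{|\beta|\le m}\F[t]Y^\beta$. This free $\F[t]$-module contains $\Pol$; call its rank $d$. Let $\mathcal A$ be the module of $\F[t]$-linear maps $\mathcal R\to\F[t]$. We encode $u$ by its Cauchy transform
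$$\Omega(R):=\sum_{x\in E}\frac{u(x)R(t,Y_x)}{t-t_x}\qquad(R\in\mathcal R),$$
which is an element of $\mathcal A$ divided by $\prod_x(t-t_x)$. Gauss norms extend multiplicatively to rational functions of $t$. Below, $z\in E$ and $0<r<1$.

\claim{1} For $P\in\Pol$ and distinct $x,y\in E$,
$$|\Omega(P)|_{z,r}\le\frac{\|P\|_{z,r}}r,\qquad|\Omega(H^{xy}_z)-\eta_{xy}|_{z,r}\le\frac\theta r,\qquad\text{where }\eta_{xy}:=\frac1{t-t_x}-\frac1{t-t_y}.$$

\begin{proof}
We show that if $\mathbf G$ is a jet on $E$ with $\|\mathbf G\|\le1$ and $\|P-G_z\|_{z,r}\le1$, then
\begin{equation}\label{cauchy}
\Big|\Omega(P)-\sum_{x\in E}\frac{u(x)G_x(x)}{t-t_x}\Big|_{z,r}\le\frac1r.
\end{equation}
After scaling, $\mathbf G=0$ gives the first inequality. For the second take $\mathbf G=\mathbf H^{xy}$ and $P=G_z$. The sum in \eqref{cauchy} is then $c_x/(t-t_x)-c_y/(t-t_y)$, where
$$c_x=u(x)(f(x)-F^x_x(x))=1-u(\mathbf F^x),\qquad|c_x-1|\le\theta.$$

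Choose $T\in\F$ with $|T-t_z|=r$ in a generic residue class. Then the Gauss norm in \eqref{cauchy} is the absolute value at $t=T$, and
$$\rho_x:=|T-t_x|=\max\{r,|x-z|\}\qquad(x\in E).$$
Write $P(T,Y)=P+(T-t)Q$. Here $Q\in\Pol$ and $|Q|_{z,1}\le|P|_{z,1}\le1$, so $|u(Q)|\le1$. Put $R_x:=P-G_x$ and $\psi:=1/(T-t)$. The value at $T$ of the expression in \eqref{cauchy} is $u(Q)+u(\mathbf K)$, where $K_x:=J_x(\psi R_x)$. It remains to show that $\|\mathbf K\|\le1/r$.

We have $\|R_x\|_{x,\rho_x}\le1$, and the Taylor coefficient of $\psi$ at $x$ of order $j$ has absolute value $\rho_x^{-j-1}$. Hence $\|K_x\|_{x,\rho_x}\le1/r$. This bounds $\|K_x\|_{x,1}$, and also $\|K_x-K_y\|_{x,\rho}$ when $\rho:=|x-y|\ge\max\{\rho_x,\rho_y\}$. In the remaining case $\rho<\rho_x=\rho_y$, and
$$K_x-K_y=J_x\big(\psi(R_x-R_y)\big)+(J_x-J_y)(\psi R_y).$$
The first term has $\|\cdot\|_{x,\rho}\le1/\rho_x$. As in \eqref{tail}, the second has Gauss norm at $(x,\rho)$ at most
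$$(\rho/\rho_x)^{m+1}\rho_x^{m-1}\omega(\rho_x)\le\rho^m\omega(\rho)/r,$$
because $\omega(\rho_x)/\rho_x\le\omega(\rho)/\rho$.
\end{proof}

Choose $\varepsilon\in(0,1]$ so that $|x-y|^\varepsilon\ge\theta$ for all distinct $x,y\in E$, and put
$$w_{xy}(z,r):=\Big(\frac{\max\{r,|z-x|,|x-y|\}}{|x-y|}\Big)^{\varepsilon}\le\frac1\theta.$$
For $s\in\mathcal A$ let $\nu_{z,r}(s)$ be the maximum of the terms
\begin{equation}\label{terms}
\omega(r)\,|s((X-z)^\alpha)|_{z,r}\quad(|\alpha|=m),\qquad w_{xy}(z,r)\,|s(H^{xy}_z)|_{z,r}\quad(x\ne y).
\end{equation}
This is an ultra-norm, and $\nu_{z,r}(qs)=|q|_{z,r}\nu_{z,r}(s)$ for $q\in\F[t]$. We use this rule to define $\nu_{z,r}(\Omega)$.

\claim{2}
\begin{enumerate}[(a)]
\item $|s(P)|_{z,r}\le\|P\|_{z,r}\nu_{z,r}(s)$ for $P\in\Pol$, and $\nu_{z,r}=\nu_{z',r}$ if $z'\in E\cap B(z,r)$.
\item $\nu_{z,r}(\Omega)\le1/r$.
\item Let $s\ne0$ and $k\in\mathbb Z$. If the slope of $r\mapsto\nu_{z,r}(s)$ exceeds $k$ on some interval, it exceeds $k$ at all larger radii.
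\end{enumerate}

\begin{proof}
(a) Multiply a monomial $(X-z)^\alpha$ by a power of $t-t_z$ to raise its degree to $m$. This shows that the maximum $\nu^0$ of the terms of the first kind equals $\sup_P|s(P)|_{z,r}/\|P\|_{z,r}$, which is the same for $z$ and $z'$. Passing from $z$ to $z'$ does not change $w_{xy}$, and it changes $s(H^{xy}_z)$ by at most $\theta\nu^0$ in Gauss norm. Since $\theta w_{xy}\le1$, the maximum is unchanged.

(b) By Claim 1 it suffices to check that $w_{xy}(z,r)\,r|\eta_{xy}|_{z,r}\le1$. Let $\rho:=\max\{r,|z-x|,|x-y|\}$. If $\rho=|x-y|$, then $w_{xy}=1$ and $|\eta_{xy}|_{z,r}\le1/r$. Otherwise $r|\eta_{xy}|_{z,r}=r|x-y|/\rho^2\le|x-y|/\rho\le1/w_{xy}$.

(c) The Gauss norm of a non-zero polynomial has a non-decreasing integer slope. The slope of $\omega$ lies in $(0,1]$, and that of $w_{xy}$ is non-decreasing. So each non-zero term of \eqref{terms} has the stated property. Suppose that the maximum coincides on one interval with a term $g$ of slope $>k$, and on a later interval with a term $h$ of slope $\le k$. Then $g/h$ is strictly increasing from the first interval through the second. It starts at a value $\ge1$, so $h$ is not maximal on the second interval, a contradiction.
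\end{proof}

For $k\ge0$, let $n_k(z,r)$ be the largest dimension of an $\F$-subspace of $\mathcal A$ in which every $s\ne0$ has right slope at most $k$ at the radius $r$. By Claim 2(a), we may replace $z$ here by any point of $E\cap B(z,r)$. Define
$$\Phi(z,r):=\exp\sum_{k\ge0}\gamma_k\big(d(k+1)-n_k(z,r)\big),\qquad\gamma_k:=\log\frac{(k+2)^2}{(k+1)(k+3)}>0.$$
Since $\sum_{k\ge j}\gamma_k=\log\frac{j+2}{j+1}$, every integer $e\ge0$ satisfies
\begin{equation}\label{log}
\sum_{k\ge0}\gamma_k\min\{e,k+1\}=\log(e+1).
\end{equation}

\claim{3} $1\le\Phi(z,r)\le N$.

\begin{proof}
A subspace of dimension greater than $d(k+1)$ contains a non-zero element divisible by $(t-t_z)^{k+1}$, whose slope is at least $k+1$. So $n_k\le d(k+1)$.

On the other hand, suppose that $\deg s(Y^\beta)\le k-\lambda_\beta$ for all $\beta$. Then $\deg s(P)\le k-1$ for all $P\in\Pol$, so every non-zero term of \eqref{terms} has slope at most $k$. These $s$ form a space of dimension $d(k+1)-\sum_\beta\min\{\lambda_\beta,k+1\}$. Now apply \eqref{log}.
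\end{proof}

\claim{4} Let $C=E\cap B(z,r)$ have diameter $r$. Let $x_1,\dots,x_\ell$ represent the classes of the relation $|x-y|<r$ on $C$, and let $0<r_i<r$. Then
$$\sum_{i=1}^\ell\Phi(x_i,r_i)\le\Phi(z,r).$$

\begin{proof}
Choose $a\in\F$ with $|a|=r$ and put $\tau:=(t-t_{x_1})/a$. Polynomials in $t$ of Gauss norm at most $1$ reduce to $\Bbbk[\tau]$, and the points $x_i$ reduce to distinct elements $\tau_i\in\Bbbk$. Consider the $\Bbbk[\tau]$-module
$$M:=\{s:\nu_{z,r}(s)\le1\}/\{s:\nu_{z,r}(s)<1\}.$$
For a non-zero class $\bar s$, let $e(\bar s)$ be the right slope of $\nu_{z,\cdot}(s)$ at $r$, and $e_i(\bar s)$ the left slope of $\nu_{x_i,\cdot}(s)$ at $r$. By continuity they do not depend on the representative $s$. By Claim 2(c), $e(\bar s)\le k$ implies $e_i(\bar s)\le k$.

For $i\ge2$, reduction of $s(H_z^{x_ix_1})$ defines a $\Bbbk[\tau]$-linear map $h_i:M\to\Bbbk[\tau]$. By Claim 2(a), it does not depend on the choice of $z\in C$. Let $q$ be a scalar multiple of $\prod_x(t-t_x)$ of Gauss norm $1$. By Claims 1 and 2(b), $qa\Omega$ defines a class in $M$ on which $h_i$ takes the value
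$$\bar q\,\Big(\frac1{\tau-\tau_i}-\frac1{\tau-\tau_1}\Big).$$
Hence the $\Bbbk$-span $\mathcal T$ of $h_2,\dots,h_\ell$ has dimension $\ell-1$.

For $x\in C$ and $i\ge2$ we have $w_{x_ix_1}(x,r')=\max\{1,r'/r\}^\varepsilon$. So for $|\alpha_i|\le1$,
$$\nu_{x,r'}(s)\ge\max\{1,r'/r\}^\varepsilon\,\Big|s\Big(\sum_i\alpha_iH_x^{x_ix_1}\Big)\Big|_{x,r'}.$$
If $h=\sum\bar\alpha_ih_i$ and $h(\bar s)\ne0$, equality holds at $r'=r$. Comparing one-sided slopes, we get
\begin{equation}\label{slopes}
e(\bar s)>\deg h(\bar s),\qquad e_i(\bar s)\le\operatorname{ord}_{\tau_i}h(\bar s)\qquad(h\in\mathcal T,\ h(\bar s)\ne0).
\end{equation}

Next we filter $M$. Put $M_0:=M$. As long as some $h\in\mathcal T$ is non-zero on $M_{j-1}$, choose one and put $M_j:=M_{j-1}\cap\ker h$. The process ends with a submodule $M_p$ annihilated by $\mathcal T$. Each $M_{j-1}/M_j$ is isomorphic to a non-zero ideal of $\Bbbk[\tau]$, so $M_{j-1}=\Bbbk[\tau]s_j\oplus M_j$ for some $s_j$. Let
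$$\mathcal T_j:=\{h\in\mathcal T:h(M_j)=0\},\qquad V_j:=\{h(s_j):h\in\mathcal T_j\}\cong\mathcal T_j/\mathcal T_{j-1}.$$
The numbers $a_j:=\dim V_j$ are positive and have sum $\ell-1$. Let $\delta_j$ be the largest degree in $V_j$, and $v_{ji}$ the least order of vanishing at $\tau_i$. All elements of $V_j$ are divisible by $\prod_i(\tau-\tau_i)^{v_{ji}}$, so
\begin{equation}\label{deg}
\delta_j+1\ge a_j+\sum_iv_{ji}.
\end{equation}
If $\bar s\in gs_j+M_j$ with $0\ne g\in\Bbbk[\tau]$, then \eqref{slopes} gives
\begin{equation}\label{two}
e(\bar s)>\deg g+\delta_j,\qquad e_i(\bar s)\le\deg g+v_{ji}.
\end{equation}

Take a subspace of $\mathcal A$ realizing $n_k(z,r)$. By Lemma \ref{l:orth} it has an orthonormal basis for $\nu_{z,r}$, so its reduction $U\subseteq M$ has the same dimension. Write $b_+:=\max\{b,0\}$. The first inequality of \eqref{two} yields
$$n_k(z,r)\le\dim(U\cap M_p)+\sum_j(k-\delta_j)_+.$$
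By the second one, $e_i\le k$ on all non-zero elements of
$$(U\cap M_p)\oplus\bigoplus_j\{gs_j:\deg g\le k-v_{ji}\}.$$
Lift a basis of this space to $\mathcal A$. Every non-zero element of the $\F$-span of the lifts is a multiple of one which reduces to a non-zero element of this space. By Claim 2(c), it has right slope at most $k$ at $(x_i,r_i)$. Therefore
\begin{align*}
n_k(x_i,r_i)-n_k(z,r)&\ge\sum_j\big((k+1-v_{ji})_+-(k-\delta_j)_+\big)\\
&=\sum_j\big(\min\{\delta_j+1,k+1\}-\min\{v_{ji},k+1\}\big).
\end{align*}
Now \eqref{log} gives
$$\frac{\Phi(x_i,r_i)}{\Phi(z,r)}\le\prod_j\frac{v_{ji}+1}{\delta_j+2}.$$
Finally, use \eqref{deg}, expand the product, and note that $\prod_j(a_j+1)\ge\ell$:
$$\prod_j(\delta_j+2)\ge\prod_j(a_j+1)+\sum_i\Big(\prod_j(v_{ji}+1)-1\Big)\ge\sum_i\prod_j(v_{ji}+1).$$
This proves the claim.
\end{proof}

By induction on $|C|$, Claims 3 and 4 give $|C|\le\Phi(z,r)$ for every $C$ as in Claim 4. Indeed, take for $r_i$ the diameter of the class of $x_i$, and use $\Phi\ge1$ if that class is a single point. For $C=E$ we obtain $|E|\le N$, which completes the proof of Theorem \ref{t:dec}.
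\end{proof}

\section{Linear extension operators}\label{s:lin}

From now on $\F$ is complete and its valuation is non-trivial.

\subsection{Arbitrary linear constraints}
A \emph{bundle} $H$ assigns to each $x\in\F^n$ an affine subspace $H(x)\subseteq\Pol$, possibly empty. A \emph{selection} over $S$ is a jet on $S$ with $P_x\in H(x)$. For finite $S$ let $\|H\|_S$ be the least norm of a selection over $S$, and let $\|H\|_\fin$ be the supremum of these numbers.

Fix a linear subspace $I(x)\subseteq\Pol$ for each $x$. The bundles with $H(x)\in\Pol/I(x)$ for all $x$ and $\|H\|_\fin<\infty$ form an ultra-seminormed space $\mathcal X_I$.

\begin{thm}[Selection Theorem]\label{t:sel}
Let $\omega$ be a weight.
\begin{enumerate}
\item If all the fibers of $H$ are non-empty, then $\|H\|_\fin=\sup\{\|H\|_S:|S|\le2^D\}$.
\item For every $c>1$ there is a linear map which assigns to each $H\in\mathcal X_I$ a selection over $\F^n$ of norm at most $c\|H\|_\fin$. If $\F$ is spherically complete, one may take $c=1$.
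\end{enumerate}
\end{thm}

Part (1) adapts Shvartsman's Helly-type argument \cite{Sh}; see also \cite{BM}, and \cite{ChM} for the NA Helly theorem. Over $\mathbb R$ that argument loses a factor which depends on the number of points. Here it loses nothing.

\begin{proof}[Proof of Theorem \ref{t:sel}(1)]
Let $E$ be finite with $|E|>2^D$, and let $\|H\|_S\le\theta$ for all proper subsets $S\subset E$. By induction it suffices to show that $\|H\|_E\le\theta$.

A finite ultra-metric space with at least two points splits into two non-empty parts such that all distances between the parts equal its diameter. Split $E$ repeatedly in this way. Some point $x_0$ is isolated only after $s\ge D+1$ steps. Let $E_1,\dots,E_s$ be the parts split off on the way, and let $E_0:=\{x_0\}$. For $x,y$ in different parts,
\begin{equation}\label{sep}
|x-y|\ge\max\{|x-x_0|,|y-x_0|\}.
\end{equation}

For each $j$ choose a jet $\mathbf F^j$ on $E$ of norm at most $\theta$ which is a selection off $E_j$. The $s+1\ge D+2$ polynomials $F^j_{x_0}$ are affinely dependent. Dividing a dependence by its largest coefficient, we find an index $k$ with
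$$F^k_{x_0}=\sum_{j\ne k}a_jF^j_{x_0},\qquad\sum_{j\ne k}a_j=1,\quad|a_j|\le1.$$
The jet $\mathbf G:=\sum_{j\ne k}a_j\mathbf F^j$ has norm at most $\theta$, is a selection over $E_k$, and agrees with $\mathbf F^k$ at $x_0$. Use $\mathbf G$ on $E_k$ and $\mathbf F^k$ elsewhere. By \eqref{sep}, the resulting selection has norm at most $\theta$.
\end{proof}

For part (2), let $\mathcal X$ be an ultra-seminormed space. By a \emph{system} we mean a set of scalar unknowns together with a set of conditions of the form
$$\varphi=\ell(H)\qquad\text{or}\qquad|\varphi-\ell(H)|\le bw\|H\|.$$
In each condition $\varphi$ is a linear form in finitely many unknowns, $\ell$ is a linear form on $\mathcal X$, and $w>0$. The bound $b$ is common to all of them. The system is \emph{$b$-consistent} if every finite subsystem is solvable for every $H\in\mathcal X$.

\begin{lemma}\label{l:one}
Let $p$ be an unknown of a $b$-consistent system and let $c>1$. One can substitute a linear form on $\mathcal X$ for $p$ so that the resulting system is $cb$-consistent. If $\F$ is spherically complete, this holds with $c=1$.
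\end{lemma}
\begin{proof}
Let $J$ be a finite subsystem. By Lemma \ref{l:orth} its equations have a solution, linear in $H$, which minimizes $\max|\varphi-\ell(H)|/w$. Let $\ell_J(H)$ be its $p$-coordinate. Let $m_J\in[0,\infty]$ be the minimum of $\max|\varphi|/w$ over the solutions of the homogeneous equations with $p=1$. We put $m_J=\infty$ if there is no such solution. For $b'\ge b$, a value $p$ occurs in a solution of $J$ with the bound $b'$ if and only if
$$m_J|p-\ell_J(H)|\le b'\|H\|,$$
where $m_J=\infty$ means $p=\ell_J(H)$. For $J\subseteq J'$ we have $m_J\le m_{J'}$ and $m_J|\ell_{J'}(H)-\ell_J(H)|\le b\|H\|$.

Let $m^*:=\sup_Jm_J$. If $m^*=0$, take $p=0$. If $m^*=\infty$, the net $\ell_J(H)$ is Cauchy, and we take its limit. Otherwise take $p=\ell_J(H)$, for one $J$ with $m_J\ge m^*/c$.

In the last case, if $\F$ is spherically complete, we use Ingleton's NA Hahn--Banach theorem (see \cite{vR}) instead. It gives a linear functional on eventually bounded nets which fixes the constants and is dominated by $\limsup|\cdot|$. Let $p$ be its value on the net $\ell_J(H)$.
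\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sel}(2)]
Suppose first that $\F$ is spherically complete. Take as unknowns the coefficients of all the $P_x$, with the conditions $P_x\in H(x)$ and those expressing $\|\bP\|\le\|H\|_\fin$. Eliminate the unknowns by transfinite induction, using Lemma \ref{l:one} with $c=1$.

In general each elimination loses a factor, so we arrange that each point is affected by only countably many of them. Choose $q<1$ and numbers $c_0,c_1,\dots$ and $c_\infty$, all greater than $1$, with
$$q^{-m-1}c_\infty\prod_{j\ge0}c_j\le c.$$
Introduce an unknown polynomial $P_x$ for each point, and an unknown polynomial $P_{B,j}$ for each $j\ge0$ and each closed ball $B$ of radius $q^j$. Impose the conditions
$$P_x\in H(x),\qquad\|P_x\|_{x,1}\le b\|H\|_\fin,\qquad\|P_x-P_{B,j}\|_{x,q^j}\le b\|H\|_\fin\quad(x\in B).$$
This system is $1$-consistent. Indeed, given a finite subsystem, choose a point $x_B$ in each ball involved, take an optimal selection over all the points involved, and put $P_{B,j}:=P_{x_B}$.

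Suppose that the polynomials $P_{B,i}$ with $i<j$ have been replaced by linear functions of $H$. The remaining system is a union of subsystems with no common unknowns, one for each ball $B$ of radius $q^j$. In each of them apply Lemma \ref{l:one} $D$ times to eliminate $P_{B,j}$. Since the subsystems are independent, the total loss is a single factor $c_j$.

A finite subsystem involves only finitely many $j$. So after all these stages the system is $\prod_jc_j$-consistent. It is now a union of independent subsystems, one for each point $x$. Eliminate every $P_x$, with a loss of $c_\infty$.

All the conditions now hold with $b=c_\infty\prod_jc_j$. If $q^{j+1}<|x-y|\le q^j$, then
$$\|P_x-P_y\|_{x,|x-y|}\le q^{-m-1}\|P_x-P_y\|_{x,q^j}\le c\|H\|_\fin.\qedhere$$
\end{proof}

\subsection{Whitney's problem for $C^{m,\omega}$}

\begin{thm}[NA Whitney Theorem]\label{t:main}
Let $\F$ be a complete non-trivially valued NA field, $\omega$ a modulus, and $E\subseteq\F^n$ an arbitrary set.
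\begin{enumerate}
\item For every $f:E\to\F$,
$$\|f\|_E=\sup\{\|f\|_S:S\subseteq E,\ |S|\le N\}.$$
In particular, $f$ has a $C^{m,\omega}$ extension if and only if this supremum is finite.
\item For every $c>1$ there is a linear extension operator from $\{f:\|f\|_E<\infty\}$ to $C^{m,\omega}(\F^n)$ of norm at most $c$.
\item One can take $c=1$ for all $E$ if and only if $\F$ is spherically complete.
\end{enumerate}
\end{thm}
\begin{proof}
Put $H_f(x):=\{P:P(x)=f(x)\}$ for $x\in E$, and $H_f(x):=\Pol$ elsewhere. By Lemma \ref{l:ret} and Theorem \ref{t:dec}, $\|H_f\|_\fin$ is the supremum in (1). Clearly it is at most $\|f\|_E$. Now Theorem \ref{t:sel}(2) gives (1), (2) and the ``if'' part of (3). The ``only if'' part follows from the next example.
\end{proof}

\begin{example}
Suppose that $\F$ is not spherically complete, so its valuation is dense. We construct $f$ with $\|f\|_E\le1$ which has no extension of norm at most $1$.

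Take nested balls $B(a_j,s_j)\subseteq B(0,1)$ in $\F$ with empty intersection. We may assume that $1>s_1>s_2>\cdots$, and by completeness $s:=\lim s_j>0$. Let $w(r):=r^m\omega(r)$, and let $r^*<1$ be the largest solution of $w(r)=s$. Choose $x_j\in\F^n$ with $|x_j|<1$ strictly decreasing to $r^*$. Passing to a subsequence of the balls, we get $s_j\le w(|x_j|)$.

Let $E:=\bigcup_jB(x_j,r^*)$, and let $f:=a_j$ on the $j$-th ball. The jet formed by these constants has norm at most $1$, so $\|f\|_E\le1$ by Theorem \ref{t:main}(1). An extension $F$ with $\|F\|\le1$ has Taylor polynomial $a_j$ at $x_j$. Hence $|F(0)-a_j|\le w(|x_j|)$, and this bound tends to $s$. So $F(0)$ lies in all the balls $B(a_j,s_j)$, which is impossible.
\end{example}

\section{Functions of class $C^m$}\label{s:Cm}

In this section $\omega\equiv1$. The \emph{oscillation} of a jet on a set of diameter less than $1$ is the supremum of $\|P_x-P_y\|_{x,|x-y|}$ over distinct points of that set. A jet is of \emph{class $C^m$} if every point has neighborhoods on which the oscillation is arbitrarily small. For such a jet on $\F^n$ we say that $F(x)=P_x(x)$ is a $C^m$ function. As before, $F$ determines its jet.

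\begin{defi}
The \emph{Glaeser refinement} $H'$ of a bundle $H$ is defined as follows. A polynomial $P\in H(a)$ belongs to $H'(a)$ if for every $\varepsilon>0$ there is $\delta\in(0,1)$ with this property: for each $S\subseteq B(a,\delta)$ with $|S|\le2^D$, there is a selection of $H$ over $S\cup\{a\}$ with $P_a=P$ and oscillation at most $\varepsilon$.
\end{defi}

Clearly $H'$ is a bundle, and it has the same $C^m$ selections as $H$. Write $H^{(k)}$ for the $k$-th refinement.

\begin{thm}\label{t:Cm}
Let $\F$ be a complete non-trivially valued NA field. A bundle $H$ has a selection of class $C^m$ over $\F^n$ if and only if all the fibers of $H^{(2D+1)}$ are non-empty. In that case $H^{(2D+1)}(a)$ is the set of values at $a$ of all such selections.
\end{thm}

\begin{proof}
Necessity is clear. The first claim below is the classical stabilization argument \cite{Gl,BMP,F2}.

\claim{1} $H^{(2D+2)}=H^{(2D+1)}$.

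\begin{proof}
Every element of $H'(a)$ is a limit, as $x\to a$, of elements of $H(x)$. Hence $\dim H(x)\ge\dim H'(a)$ for $x$ near $a$. We prove by induction on $k\le D$ that if $\dim H^{(2k+1)}(a)\ge D-k$, then the fiber at $a$ does not change after step $2k+1$. The case $k=D$ gives the claim, because empty fibers stay empty.

For $k=0$ we have $H(x)=\Pol$ near $a$, and the assertion is clear. Suppose that $\dim H^{(2k+3)}(a)\ge D-k-1$. Then $\dim H^{(2k+2)}(x)\ge D-k-1$ for $x$ near $a$. For these $x$ we have $H^{(2k+2)}(x)=H^{(2k+1)}(x)$. This follows from the inductive hypothesis if $\dim H^{(2k+1)}(x)\ge D-k$, and from equality of dimensions otherwise. Since refinement is local, nothing changes near $a$ afterwards.
\end{proof}

So we may assume that $H'=H$ and that all the fibers are non-empty.

\claim{2} For every $a$, $P\in H(a)$ and $\varepsilon>0$, some ball about $a$ carries a selection with $P_a=P$ and oscillation at most $2\varepsilon$.

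\begin{proof}
Take $\delta$ from the definition of $H'(a)$. Consider the bundle equal to $\{0\}$ at $a$, to $H(x)-P$ elsewhere in $B(a,\delta)$, and to $\Pol$ outside this ball. A jet on a subset of $B(a,\delta)$ whose polynomial at $a$ is $0$ has norm equal to its oscillation. So this bundle has norm at most $\varepsilon$ on every set of at most $2^D$ points. Apply both parts of Theorem \ref{t:sel}, with $c=2$, and add $P$ back.
\end{proof}

We finish by successive approximation, as in Michael's selection theorem. We construct selections $\bP^k$ over $\F^n$ and partitions $\mathcal U_k$ of $\F^n$ into balls, such that $\bP^k$ has oscillation at most $2^{-k}$ on each member of $\mathcal U_k$. Start with any selection $\bP^0$ and $\mathcal U_0:=\{\F^n\}$; no bound is required for $k=0$.

Given $\bP^k$, Claim 2 provides for each $a$ a ball $B_a\ni a$ inside a member of $\mathcal U_k$, and a selection over $B_a$ which has the value $P^k_a$ at $a$ and oscillation at most $2^{-k-1}$. Take the radii from $\{2^{-j}:j\ge1\}$. The maximal balls among the $B_a$ then form a partition $\mathcal U_{k+1}$. Choose one $a$ for each of them, and let $\bP^{k+1}$ be the corresponding selection there.

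Let $k\ge1$. On each chosen $B_a$ the difference $\bP^{k+1}-\bP^k$ has oscillation at most $2^{-k}$, and its polynomial at $a$ is $0$. If $x\in B_a$ and $y\notin B_a$, then $|x-y|\ge|x-a|$. It follows that $\|\bP^{k+1}-\bP^k\|\le2^{-k}$. So the sequence converges to a selection whose oscillation on each member of $\mathcal U_k$ is at most $2^{-k}$. This selection is of class $C^m$.

For the last assertion, let $P\in H(a)$. Replacing $H(a)$ by $\{P\}$ preserves the equality $H'=H$, so the construction applies again.
\end{proof}

Applied to the bundle $H_f$, the theorem decides whether $f:E\to\F$ has a $C^m$ extension. It applies in the same way to any system of linear equations in the Taylor coefficients of $F$ of order at most $m$, with coefficients and right-hand sides depending arbitrarily on the point.

\begin{example}\label{e:grad}
Let $m=1$, let $g:\F^n\to\F^n$ be continuous, and let $H(x):=\{P:\nabla P=g(x)\}$. For $P\in H(a)$, the selection $P_x:=P(x)+g(x)\cdot(X-x)$ has small oscillation near $a$. So $H'=H$, and $g$ is the gradient of a $C^1$ function. For $n=1$ this is the known existence of $C^1$ antiderivatives \cite{Sch}. Over $\mathbb R$ the same bundle also equals its refinement, but for $n\ge2$ most $g$ are not gradients. Thus Theorem \ref{t:Cm} has no real counterpart in this generality.
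\end{example}

\begin{corol}
Let $E\subseteq\F^n$ be compact and $c>1$. Give the space of restrictions to $E$ of $C^m$ functions the quotient norm. Then there is a linear operator of norm at most $c$ which extends its elements to $C^m$ functions on $\F^n$.
\end{corol}
\begin{proof}
The $C^m$ jets on $E$ form a Banach space. The locally constant jets are dense in it and have countable dimension. In such a space every closed subspace is the image of a projection of norm at most $c$ \cite[Theorem 3.16]{vR}. Apply this to the jets with $P_x(x)=0$ on $E$ to obtain a linear interpolating jet of norm at most $c$ times the quotient norm. Then extend by Lemma \ref{l:ret}. The class $C^m$ is preserved, because the retraction in that lemma is non-expansive and is locally constant off $E$.
\end{proof}

\section{Appendix}

We show that the number $N$ in Theorem \ref{t:main} is optimal, even if a constant factor is allowed.

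\begin{thm}\label{t:sharp}
Let $\omega$ be a modulus, and let the characteristic of $\F$ be zero or greater than $m$. For every $c$ there are a set $E$ of $N$ points and $f:E\to\F$ with $\|f\|_E>c\max_x\|f\|_{E\setminus\{x\}}$.
\end{thm}

\begin{proof}
All sets below lie in $B(0,1)$. We use three facts, of which the first two follow from \eqref{tail} and the third from the definition of the norm.
\begin{enumerate}[(A)]
\item For a polynomial $R$ of any degree, the jet $(J_xR)$ has norm at most $|R|_{0,1}$.
\item Let $\Psi$ be a polynomial automorphism such that $\Psi$ and $\Psi^{-1}$ have coefficients of absolute value at most $1$. Then $|R\circ\Psi|_{x,r}=|R|_{\Psi(x),r}$ for $r\le1$. The pull-back $(J_x(P_{\Psi(x)}\circ\Psi))$ does not increase the norm of a jet, so $\Psi$ preserves trace norms.
\item If $E$ is a union of parts at mutual distances at least $\rho$, then $\|f\|_E$ is at most $(\rho^m\omega(\rho))^{-1}$ times the largest trace norm on a part.
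\end{enumerate}

Write $X=(t,Y_1,\dots,Y_{n-1})$. Order the monomials lexicographically, comparing the exponents of $Y_{n-1}$ first and those of $t$ last. Let $\mu=Y^\beta$ with $|\beta|\le m$, and put $\lambda:=\lambda_\beta$. For $P\in\Pol$ let $P^\mu(t)$ be the coefficient of $Y^\beta$ in $P$; it is a polynomial of degree less than $\lambda$.

A \emph{$(\mu,\varepsilon)$-set} is a set $C\subseteq B(0,\varepsilon)$ of $\prod_{Y^\gamma\prec\mu}(\lambda_\gamma+1)$ points, where $|\gamma|\le m$, such that:
\begin{enumerate}[(a)]
\item if a jet $\bP$ on $C$ interpolates $0$, then $|P_x^\mu(0)|\le\varepsilon\|\bP\|$ for all $x\in C$;
\item $\|w\|_C\le\varepsilon$ for every monomial $w\succ\mu$ of degree at most $m$;
\item $\|\mu\|_{C\setminus\{x\}}\le\varepsilon$ for every $x\in C$.
\end{enumerate}

Suppose that such sets exist for a given $\mu$ and all $\varepsilon$. Fix distinct elements $\xi_0=0,\xi_1,\dots,\xi_\lambda$ of the unit ball of $\F$. For $a\in\F$ with $\rho:=|a|$ small, put $t_j:=\xi_ja$, take a $(\mu,\rho^{m+2})$-set $C$, and let $C_j:=C+(t_j,0)$. The symbol $o(1)$ refers to $\rho\to0$, and the constants in $\lesssim$ and $\asymp$ do not depend on $\rho$.

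Let $\bP$ be a jet on a subset of $B(0,\rho)$ which interpolates $0$ on $C_1,\dots,C_\lambda$. For $x_j\in C_j$ and any point $x$ of that subset,
$$|P^\mu_{x_j}(t_j)|\le\rho^{m+2}\|\bP\|,\qquad|P_x^\mu-P^\mu_{x_j}|_{0,\rho}\le\rho^{\lambda-1}\omega(\rho)\|\bP\|.$$
Lagrange interpolation at $t_1,\dots,t_\lambda$ gives
\begin{equation}\label{lag}
|P_x^\mu(0)|\lesssim\rho^{\lambda-1}\omega(\rho)\|\bP\|.
\end{equation}
For $1\le k\le\lambda$ let $p_k(t)$ be the polynomial of degree less than $\lambda$ with $p_k(0)=1$ and $p_k(t_j)=0$ for $j\ne0,k$. Then $|p_k|_{0,\rho}\lesssim1$ and $|p_k|_{0,1}\lesssim\rho^{1-\lambda}$.

\claim{1} There are $(\mu,\varepsilon)$-sets for all $\mu$ and $\varepsilon$.

\begin{proof}
For $\mu=1$ take $\{0\}$. We pass from $\mu$ to the next monomial $\mu'$ in $Y$ of degree at most $m$. It has the form $\mu'=\mu Y_q/\kappa$. If $|\beta|<m$, then $q=1$ and $\kappa=1$. If $|\beta|=m$, then $q-1$ is the first index with $\beta_{q-1}>0$, and $\kappa=Y_{q-1}^{\beta_{q-1}}$. The integer $i:=\beta_q+1\le m$ is non-zero in $\F$.

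Choose $M\in\F$ with $|M|\asymp\rho^{\lambda-1}\omega(\rho)^{3/4}$, and put
$$A:=\frac{|M|}{\rho^{\lambda-1}\omega(\rho)}\asymp\omega(\rho)^{-1/4},\qquad\vartheta:=|M|\rho^{\deg\kappa-1}\lesssim\omega(\rho)^{3/4}.$$
The last estimate uses $\lambda\ge2$ when $\kappa=1$. Thus $A\to\infty$ and $A\vartheta\to0$. Let $\Psi$ be the shear $Y_q\mapsto Y_q+M\kappa$; it preserves $B(0,\rho)$. We check that
$$C':=\Psi(C)\cup C_1\cup\dots\cup C_\lambda$$
is a $(\mu',o(1))$-set. Its parts are at mutual distances $\gtrsim\rho$, and it has the required cardinality.

\emph{Property (a).} Let $\bP$ interpolate $0$ on $C'$, with $\|\bP\|\le1$, and let $x\in\Psi(C)$. By (B), \eqref{tail} and property (a) of $C$, the coefficient of $\mu$ in $P_x\circ\Psi$ has absolute value at most $\rho^{m+2}$. This coefficient equals
$$P_x^\mu(0)+iMP_x^{\mu'}(0)+O(|M|^2).$$
So \eqref{lag} gives $|P_x^{\mu'}(0)|\lesssim1/A+|M|=o(1)$. At other points of $C'$ this coefficient differs by at most $\omega(\rho)$.

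\emph{Properties (b) and (c).} For a polynomial $R$ put
$$\sigma(R):=\max\Big\{|R|_{0,1},\ \frac{|R|_{0,\rho}}{\rho^m\omega(\rho)}\Big\}.$$
By (A) and (B), the function equal to $R\circ\Psi^{-1}$ on $\Psi(C)$ and to $0$ on the other parts has trace norm $\lesssim\sigma(R)$. By (C), a function has trace norm $o(1)$ if its pull-back to $C$ from each part is a bounded combination of monomials $\succ\mu$ of degree at most $m$. On a part from which a point has been deleted, $\mu$ itself is allowed as well.

Let $w\succeq\mu'$ be a monomial of degree at most $m$. Its translates in $t$ contain only monomials $\succ\mu$. Further, $w\circ\Psi$ is an integer combination of the terms $M^jw(\kappa/Y_q)^j$. The terms of degree greater than $m$ have $\sigma\le|M|$.

Suppose that the monomial of such a term is $\preceq\mu$. Then $w$ and $\mu'$ have the same exponents in the variables above $Y_q$, so $\mu'$ divides $w$. Hence the term has degree at least $|\beta|+(j-1)(\deg\kappa-1)$, and $\sigma\le\max\{|M|,A\vartheta^{j-1}\}$. This is $o(1)$ if $j\ge2$. If $j=1$, then $w=\mu'$ and the term is $iM\mu$.

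This proves (b). It also proves (c) when the deleted point lies in $\Psi(C)$. If it lies in $C_k$, consider
$$g:=\mu'-iMp_k(t)\mu.$$
The subtracted polynomial has norm $\lesssim|M|\rho^{1-\lambda}=o(1)$. The pull-back of $g$ from $C_j$, $j\ne k$, contains only monomials $\succ\mu$. From $C_k$ it contains only monomials $\succeq\mu$. In $g\circ\Psi$ the term $iM\mu$ cancels. The new terms are monomials $t^l\mu$ with $l\ge1$, and $iMp_k\cdot(\mu\circ\Psi-\mu)$, which has $\sigma\lesssim\max\{|M|\rho^{1-\lambda},A\vartheta\}=o(1)$. So (c) holds in this case too.
\end{proof}

Now let $\mu$ be the last monomial in $Y$ of degree at most $m$. The set $E:=C\cup C_1\cup\dots\cup C_\lambda$ has $N$ points. Put $f:=\mu$ on $C$ and $f:=0$ elsewhere.

If $\bP$ interpolates $f$, then (a) gives $|P_x^\mu(0)-1|\le\rho^{m+2}\max\{1,\|\bP\|\}$ for $x\in C$. Together with \eqref{lag} this yields
$$\|f\|_E\gtrsim\frac{\rho^{1-\lambda}}{\omega(\rho)}.$$
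On the other hand, $\|f\|_{E\setminus\{x\}}\lesssim\rho^{1-\lambda}$ for every $x$. For $x\in C$ this follows from (c) and (C). For $x\in C_k$, subtract the polynomial $p_k(t)\mu$ from $f$ and use (b), (c) and (C). Since $\omega(\rho)\to0$, the theorem follows.
\end{proof}

\section{Further directions and problems}

\begin{enumerate}
\item Find the least number of points in Theorem \ref{t:main} when $n\ge2$ and $0<\operatorname{char}\F\le m$. The construction in the Appendix breaks down when $i=0$ in $\F$.
\item Can the operators of Theorem \ref{t:main} be chosen so that each value of the extension depends on boundedly many values of $f$?
\item Describe the restrictions of $C^\infty$ functions to arbitrary subsets of $\F^n$.
\end{enumerate}

\end{document}
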